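# List-Decodable Mean Estimation with Optimal Error Is ETH-Hard for $K$-wise Independent Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to list-decode a mean with the statistically optimal error. When an $\alpha$-fraction of the data comes from $N(\mu,I)$ on $\mathbb R^n$, error $O(\sqrt{\log(1/\alpha)})$ is achievable in time roughly $n^{O(\log(1/\alpha))}$. We show that this exponent is nearly optimal for inliers that are exactly Gaussian to high order, although not fully Gaussian.

**List-Decodable Mean Estimation.** Assume the randomized Exponential Time Hypothesis (ETH), and fix $C\ge1$ and $0<\varepsilon<1$. No algorithm achieves error $C\sqrt{\log(1/\alpha)}$ in time $\alpha^{-C}n^{\log^{1-\varepsilon}(1/\alpha)}$, even if every $\exp(\log^{c}(1/\alpha))$ coordinates of the inliers are distributed exactly as under $N(\mu,I)$. Here $c>0$ depends on $C$ and $\varepsilon$. For each small fixed $\alpha$, the same exponent is necessary for inliers that match $C\log(1/\alpha)$ moments of $N(\mu,I)$.

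**Minimum Distance of Linear Codes.** Under ETH, for each $\varepsilon$ there is $c>0$ such that, for every large fixed $k$, binary codes of distance at most $k$ cannot be distinguished from those of distance above $2^{k^c}$ in time $N^{k^{1-\varepsilon}}$, where $N$ is the input size.

Both results follow from a reduction that hides a set of vectors of low rank among vectors with no other short linear dependencies.

## 1 Introduction

### 1.1 Background

This paper concerns the following task, which was first studied algorithmically in [CSV17].

> **Problem 1: List-Decodable Mean Estimation.** We are given $\alpha\in(0,1/2)$ and samples from $\alpha D+(1-\alpha)E$ on $\mathbb R^n$. The inlier distribution $D$ belongs to a known family and has unknown mean $\mu$, while $E$ is arbitrary. We must output a list that contains a vector close to $\mu$ in Euclidean distance.

An algorithm for adaptively chosen outliers also solves this problem, after halving $\alpha$. Our lower bounds therefore apply to that model as well.

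### 1.2 The Cost of the Optimal Error

For $D=N(\mu,I)$, Diakonikolas, Kane and Stewart [DKS18] showed that the best error attainable with $\mathrm{poly}(1/\alpha)$ candidates is $\Theta(\sqrt{\log(1/\alpha)})$. They reached error $\tilde O(\log^{3/2}(1/\alpha))$ in time $(n/\alpha)^{O(\log(1/\alpha))}$. They also asked whether polylogarithmic, or even optimal, error is possible in polynomial time, and they gave a Statistical Query (SQ) lower bound as evidence that it is not.

The optimal error is now achievable in time $(n\log(1/\alpha))^{O(\log(1/\alpha))}$ [DKK+22]; see also [KS17]. That analysis uses two properties of the Gaussian: a sum-of-squares bound on its moments of order $O(\log(1/\alpha))$, and light tails in each coordinate. Both properties hold for the following family once $K$ is a large multiple of $\log(1/\alpha)$. We call $D$ a *$K$-wise independent Gaussian* with mean $\mu$ if any $K$ coordinates have the same joint law under $D$ as under $N(\mu,I)$.

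**Question 1.1.** *Is an exponent close to $\log(1/\alpha)$ necessary for all algorithms, under a standard worst-case assumption? Does it remain necessary when $K$ is much larger than $\log(1/\alpha)$?*

### 1.3 Our Contributions

We answer both parts affirmatively. The list size in our theorems is limited only by the running time.

**Theorem 1.2 ($K$-wise Independent Gaussians).** *Assume the randomized ETH. For all $C\ge1$ and $0<\varepsilon<1$ there is $c>0$ such that no algorithm has the following guarantee for all $n$ and all sufficiently small $\alpha$. Whenever $D$ is a $K$-wise independent Gaussian with $K\ge\exp(\log^c(1/\alpha))$, it runs in time $O(\alpha^{-C}n^{\log^{1-\varepsilon}(1/\alpha)})$ and solves Problem 1 with error $C\sqrt{\log(1/\alpha)}$.*

In particular, time $\mathrm{poly}(n/\alpha)$ does not suffice for any $K=\mathrm{polylog}(1/\alpha)$. The hard instances have $n\le\exp(\log^\varepsilon(1/\alpha))$. Our second theorem covers the opposite regime, in which $\alpha$ is fixed and $n$ grows. It concerns the moment-matching family from the minimax bounds of [DKS18].

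**Theorem 1.3 (Fixed Inlier Fraction).** *Assume the randomized ETH, and let $C\ge1$ and $0<\varepsilon<1$. For every sufficiently small fixed $\alpha$, no algorithm with running time $O(n^{\log^{1-\varepsilon}(1/\alpha)})$ solves Problem 1 with error $C\sqrt{\log(1/\alpha)}$ for all $D$ whose mixed moments of degree at most $C\log(1/\alpha)$ equal those of $N(\mu,I)$.*

The same reduction has a consequence in coding theory.

**Theorem 1.4 (Minimum Distance).** *Assume ETH. For every $0<\varepsilon<1$ there is $c>0$ such that the following holds for every sufficiently large fixed $k$. No deterministic algorithm, given a binary parity-check matrix with $N$ entries, distinguishes distance at most $k$ from distance greater than $2^{k^c}$ in time $O(N^{k^{1-\varepsilon}})$.*

***Discussion and Comparison to Prior Work.*** To our knowledge, earlier quasi-polynomial lower bounds for these inlier families apply only to restricted models, such as SQ algorithms [DKS18, DKRS23], low-degree tests [DKK+22] and sum-of-squares programs [DKPP24]. Ours apply to every algorithm. Our hard inliers have both properties used in [DKK+22], provided $C$ is large in Theorem 1.3. For such inliers, the optimal exponent of $n$ is therefore $\log^{1-o(1)}(1/\alpha)$.

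The restricted-model bounds are stronger in two respects. They hold for fully Gaussian inliers, and they extend to larger errors. We do not prove hardness for $N(\mu,I)$ itself, or for the error $\log^{3/2}(1/\alpha)$ of [DKS18].

### 1.4 Related Work

**Hardness of Robust Estimation.** Hardt and Moitra [HM13] derived hardness of robust subspace recovery from small-set expansion. Hopkins and Li [HL19] obtained barriers for robust mean estimation from related hypotheses. Their results exploit moment bounds that are hard to certify, whereas our inliers have exactly Gaussian moments. Brennan and Bresler [BB19] gave average-case reductions for sparse problems. Errors below $\sqrt{\log(1/\alpha)}$, which require longer lists, are studied in [CCKL25].

**Parameterized Minimum Distance.** Constant-factor approximation is W[1]-hard [BBE+21], also under deterministic reductions [HLLO26]. Under ETH, bounds of the form $N^{k^{\Omega(1)}}$ appear in [LLL24]. For the nearest codeword problem, tight bounds are known under Gap-ETH [Man20] and, for some constant factor, under ETH [GLZ26]. The latter paper asks for an $N^{\Omega(k)}$ bound for gap minimum distance under ETH. Theorem 1.4 comes within a factor $k^\varepsilon$ of that exponent, with a much larger gap.

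### 1.5 Detailed Overview of Techniques

**From Vectors to Samples.** Suppose that $\ell$ of the binary vectors $\mathbf c_1,\dots,\mathbf c_n$ lie in a subspace $U$ of dimension $s$, and that any $K$ of the others are independent modulo $U$. Apply a random linear functional to all of them. With probability $2^{-s}$ it vanishes on $U$. In that event, $\ell$ of the bits are zero and the rest are $K$-wise independent. Converting bits to real numbers gives inliers of weight $2^{-O(s)}$ whose mean is far from the origin when $\ell/s$ is large. Approximating the mean reveals a short dependency.

Hidden sets of low entropy were used for learning hardness in [ABW10]. The conversion from bits is of the kind used in [MW15, BBH18].

**From Formulas to Vectors.** We encode a formula as a system of differential equations over a finite field. A *patch* is a proposed solution on a low-dimensional flat, together with many derivatives. Each patch gives vectors that record its claims at the points of the flat. In a linear dependency, most claims must be shared by many patches, as in a Tanner code [Tan81].

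**Excluding False Dependencies.** A dependency may involve far more patches than there are points, so we cannot decode it by a vote at each point. We proceed in two steps instead.

1. The polynomial method of Kalev and Ta-Shma [KT22], which builds on [GUV09], shows that patches sharing a claim usually agree along all their common directions.
2. After pruning, a function that has one consistent derivative across the patches has consistent derivatives of all orders. Its Taylor expansion then solves the equations.

### 1.6 Organization

Section 2 collects preliminaries. Section 3 constructs the vectors and proves Theorem 1.4. Section 4 proves Theorems 1.2 and 1.3.

## 2 Definitions and Preliminaries

### 2.1 Notation and Model

Logarithms are natural unless marked, and $x_+=\max(x,0)$. Randomized algorithms must succeed with probability $2/3$, and reading a sample takes at least one step. Our reductions sample explicit one-dimensional densities, whose digits can be generated as they are read. We assume that every variable of a formula occurs in it.

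ETH states that, for some $\gamma>0$, 3-SAT on $N$ variables has no algorithm with running time $O(2^{\gamma N})$. The randomized ETH says the same of randomized algorithms.

### 2.2 Basic Facts

**Fact 2.1 ([IPZ01, CIKP08]).** *Under ETH, there is $\gamma>0$ such that 3-SAT with $\lambda$ clauses cannot be decided in time $O(2^{\gamma\lambda})$. Under the randomized ETH, this holds for randomized algorithms, even on formulas with at most one satisfying assignment.*

Indeed, [CIKP08] gives hardness under this promise in terms of the number of variables. Sparsification [IPZ01] writes a formula as an equivalent disjunction of sparse formulas on the same variables, so it preserves the promise.

**Fact 2.2 ([Ben65]).** *Every permutation of $[h]^m$ is a product of $2m-1$ permutations, each of which changes only one fixed coordinate. The factors can be found in polynomial time.*

We also use the Schwartz–Zippel bound throughout: a nonzero polynomial of total degree $H$ over $\mathbb F_q$ vanishes on at most an $H/q$ fraction of points.

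## 3 Hiding a Subset of Low Rank

This section proves our main technical result.

**Theorem 3.1 (Hidden Subset of Low Rank).** *For all $0<\varepsilon<1$ and $\rho\ge4$ there are $c>0$ and a deterministic algorithm with the following behavior. Its input is a sufficiently large integer $s$ and a 3-CNF $\varphi$ with $\lambda\ge s$ clauses. In time $2^{\lambda/s^{1-\varepsilon}}$ it outputs vectors $\mathbf c_1,\dots,\mathbf c_n$ over $\mathbb F_2$ and an integer $\ell$ with $\rho s\le\ell\le O_{\varepsilon,\rho}(s)$. Let $K=\lceil2^{s^c}\rceil$.*

1. *If $\varphi$ is unsatisfiable, any $K$ or fewer of the vectors are linearly independent.*
2. *If $\varphi$ is satisfiable, there are a subspace $U$ of dimension at most $s$ and a set $S$ of $\ell$ indices with $\mathbf c_i\in U$ for all $i\in S$.*
3. *If the satisfying assignment is unique, then in addition any $K$ or fewer of the $\mathbf c_i$ with $i\notin S$ are linearly independent modulo $U$.*

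*Proof of Theorem 1.4.* Apply Theorem 3.1 with $\varepsilon/2$, $\rho=4$ and $s=k-1$. Use the vectors as the columns of a parity-check matrix. If $\varphi$ is satisfiable, any $k$ columns in $S$ are dependent. Otherwise the distance exceeds $2^{k^{c/2}}$. The forbidden algorithm would decide $\varphi$ in time $2^{O(\lambda k^{-\varepsilon/2})}$, which contradicts Fact 2.1 for large $k$. ∎

**Parameters.** Choose the following constants in order:

- $r$, with $0.95^{-r}\ge10^{10}\rho$;
- $m$, with $m-3r-4\ge(1-\varepsilon)(m+1)$;
- $M\ge100m$, a multiple of $10$, so large that every nonempty graph on at most $M$ vertices with minimum degree at least $0.9M$ contains the complete bipartite graph $K_{m,2m}$.

Such an $M$ exists by the Kővári–Sós–Turán theorem. For a large integer $t$, set
$$h=t^{M+1},\qquad H=4mh,\qquad q=\text{the least prime}\ge t^2h,\qquad \mathbb F=\mathbb F_q .$$
In this section, asymptotic notation refers to $t\to\infty$ and is uniform in $\varphi$. In particular, $tH/q=o(1)$.

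### 3.1 Formulas as Differential Equations

The next lemma uses routing and vanishing on a grid as in algebraic PCPs [PS94, BS08]. We need its constraints to be checkable at a single point, and its auxiliary polynomials to be unique.

**Lemma 3.2.** *Let $\lambda\ge h^m$. One can compute in polynomial time a system $\mathcal E$ of identities*
$$\Phi\big(u,P(u),\nabla P(u)\big)=0$$
*in an unknown $P\in\mathbb F[u_1,\dots,u_m]^b$, where $b=O(\lambda h^{2-m})$. Each $\Phi$ has degree at most $mh$ in $u$ and at most $3$ in its other arguments. The solutions of total degree less than $q$ correspond bijectively to the satisfying assignments of $\varphi$, and all of them have total degree at most $H$.*

*Proof.* Below degree $q$, the identity $\partial P_k/\partial u_i=0$ says that $P_k$ does not depend on $u_i$. We can also impose $\deg_{u_i}P_k<h$, by naming its first $h$ derivatives in $u_i$ as new unknowns and setting the last to zero. These new unknowns are determined by $P_k$.

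A *table* is an unknown with all individual degrees less than $h$. It stores one value at each point of $[h]^m$. An *$i$-table* is a table that does not depend on $u_i$. It stores one value for each grid line in direction $i$. A *grid equation* is an equation of degree at most $3$ in the values of the tables at one grid point.

Place at most $\Delta=\lceil\lambda/h^m\rceil$ clauses at each grid point. Use $3\Delta$ tables to store one value for each occurrence of a variable. The clauses, and the requirement that these values be Boolean, are grid equations.

Link the occurrences of each variable in a directed cycle. By König's edge-coloring theorem, the links split into $3\Delta$ partial permutations of the grid. Complete each one to a permutation and factor it by Fact 2.2. For each factor that changes coordinate $i$, introduce $h$ new $i$-tables. Every link then has a private storage cell at each step of its route. Consecutive cells, including the two endpoints, can be read at a common grid point, so their equality is a grid equation. Set all unused cells to zero.

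We now have $O(\Delta h)$ tables and $O(\Delta h)$ grid equations per point, and their solutions correspond bijectively to satisfying assignments. Let $\psi_{g,j}=0$ be the $j$-th equation at the point $g$, padding with zero equations. Let $L_g$ be the Lagrange polynomial of $g$, and put $Z(x)=\prod_{y\in[h]}(x-y)$. For each $j$, introduce unknowns $Q_{j,1},\dots,Q_{j,m}$ and impose
$$\sum_g L_g(u)\,\psi_{g,j}(P(u))=\sum_{i=1}^m Z(u_i)\,Q_{j,i}(u),\qquad \deg_{u_{i'}}Q_{j,i}<h\ \text{ for } i'<i.$$
Successive division by $Z(u_1),\dots,Z(u_m)$ shows that the $Q_{j,i}$ exist exactly when the left side vanishes on the grid. They are then unique and have individual degrees less than $4h$. The degree constraints bring the number of unknowns to $O(\Delta h^2)$. ∎

### 3.2 The Construction and Proof of Theorem 3.1

For each *direction* $\theta\in[M]$, let $v_\theta=(1,\theta,\dots,\theta^{m-1})\in\mathbb F^m$, and let $\partial_\theta$ be the derivative along $v_\theta$. Any $m$ of these vectors form a basis.

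A *type* is an ordered triple of disjoint $r$-subsets of $[M]$, called its *blocks*. Let $T$ be the number of types. A *flat* of a given type is a translate of the span of its $3r$ directions, and we identify it with $(\mathbb F^r)^3$. Fixing one of the three factors gives a *slice*. Fixing two gives a *fiber*.

**Definition 3.3 (Labels and Patches).** A *label* is an array $z=(z_a)$ with $z_a\in\mathbb F^b$, indexed by $a\in\{0,\dots,t\}^M$. It is *legal at $u\in\mathbb F^m$* if the following two conditions hold.

1. For each $a$ and each relation $\sum_\theta x_\theta v_\theta=0$ supported on $\{\theta:a_\theta<t\}$, we have $\sum_\theta x_\theta z_{a+e_\theta}=0$. In particular, there is a unique $\nabla z\in(\mathbb F^b)^m$ with $z_{e_\theta}=\langle v_\theta,\nabla z\rangle$ for all $\theta$.
2. We have $\Phi(u,z_0,\nabla z)=0$ for every $\Phi$ in $\mathcal E$.

A *patch* $A$ consists of a type, a flat $F$ of that type, and a polynomial map $u\mapsto A(u)$ from $F$ to labels. The map has total degree at most $H$, each $A(u)$ is legal at $u$, and
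$$\partial_\theta A_a=A_{a+e_\theta}\quad\text{whenever $\theta$ is a direction of the type and } a_\theta<t. \tag{1}$$
A *vertex* is a pair $(u,z)$ of a point and a label.

If $\varphi$ is satisfiable, fix a solution $P^*$ from Lemma 3.2. Put $z^*_a(u)=\partial^aP^*(u)$, where $\partial^a=\prod_\theta\partial_\theta^{a_\theta}$. The vertices $(u,z^*(u))$ are called *honest*, as are the patches obtained by restricting $z^*$. If $\varphi$ is unsatisfiable, nothing is honest.

Set
$$w=\lceil3\cdot10^4\cdot0.95^r\,T\rceil,\qquad J=\lfloor10^{-4}q^{3r}\rfloor,\qquad d=\lceil\log_2q^{3r}\rceil,\qquad \mathbb K=\mathbb F_{2^d}.$$
Assign Vandermonde vectors $\beta_I\in\mathbb K^w$ to the types $I$, so that any $w$ of them are independent. For each flat $F$, fix an injection $\iota_F:F\to\mathbb K$. Let $\mathbf e_\nu$ denote the standard basis vector of a vertex $\nu$.

> **Algorithm** `Hide-Subspace`
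>
> 1. Compute $\mathcal E$ and enumerate all patches.
> 2. For each patch $A$, with type $I$ and flat $F$, and each $0\le j<J$, form
> $$\mathbf c_{A,j}=\sum_{u\in F}\iota_F(u)^j\ \mathbf e_{(u,A(u))}\otimes\beta_I .$$
> 3. Output the vectors $\omega\,\mathbf c_{A,j}$ in binary, with $\omega$ ranging over a basis of $\mathbb K$ over $\mathbb F_2$.

Let $U$ be the space of vectors supported on honest vertices.

**Proposition 3.4 (Soundness).** *Suppose that $\varphi$ has at most one satisfying assignment. Then no nontrivial $\mathbb K$-linear combination of the vectors $\mathbf c_{A,j}$ of at most $2^{t/2}$ dishonest patches lies in $U$.*

*Proof of Theorem 3.1 given Proposition 3.4.* When $\varphi$ is satisfiable, $U$ has binary dimension $s_t=dwq^m$. The honest patches contribute $\ell=dJTq^{m-3r}$ output vectors, all of which lie in $U$. Our choice of $r$ gives $2\rho s_t\le\ell=O(s_t)$.

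Take the largest $t$ with $s_t\le s$. The prime number theorem gives $s_{t+1}/s_t\to1$, so $s\le2s_t$. Hence $\ell\ge\rho s$ and $h^m\le s=O(h^{m+1})$. In particular, $2^{t/2}\ge K$ for $c=1/(2(M+1)(m+1))$. A nontrivial binary combination of output vectors is a nontrivial $\mathbb K$-combination of the $\mathbf c_{A,j}$. Parts 1 and 3 therefore follow from the proposition.

A patch is specified by its type, its flat, and at most $b(t+1)^M(H+1)^{3r}$ field elements. Since $(t+1)^M\log q=O(h)$, the logarithm of the running time is
$$O(\lambda h^{3r+3-m}+\log\lambda)=o(\lambda/s^{1-\varepsilon}).\qquad ∎$$

For the rest of the section, suppose that Proposition 3.4 fails. Let $\mathcal A$ be the set of patches that have a nonzero coefficient in the offending combination. The combination can be written as
$$\sum_{A\in\mathcal A}\ \sum_{u\in F_A}\kappa_A(u)\ \mathbf e_{(u,A(u))}\otimes\beta_{I_A}\ \in\ U. \tag{2}$$
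Each $\kappa_A$ is a nonzero polynomial of degree less than $J$ in $\iota_{F_A}(u)$. It therefore vanishes on at most a $10^{-4}$ fraction of $F_A$.

An *incidence* is a pair $(A,u)$ with $A\in\mathcal A$ and $u\in F_A$. We say that it lies *at* the vertex $(u,A(u))$.

### 3.3 Agreement Between Patches

The following lemma is a variant of the expansion argument of [KT22].

**Lemma 3.5.** *Let $\mathcal L$ be a set of at most $2^{t/2}$ vector-valued univariate polynomials over $\mathbb F$, of degree at most $H$. There are sets $E_f\subseteq\mathbb F$ of size at most $tH$, for $f\in\mathcal L$, with the following property. If distinct $f,g\in\mathcal L$ have the same derivatives of orders $0,\dots,t$ at $x$, then $x\in E_f\cup E_g$.*

*Proof.* Identify the space of values with an extension field of $\mathbb F$. Since $2^{t+1}>|\mathcal L|((t+1)H+1)$, some nonzero multilinear polynomial $\Psi(Z_0,\dots,Z_t)$ over that field satisfies $\Psi(f,f',\dots,f^{(t)})\equiv0$ for all $f\in\mathcal L$.

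Choose $\Psi$ so that the largest index $i$ of a variable in it is minimal. Write $\Psi=Z_iB+B'$, where $B\ne0$ and $B'$ involve only earlier variables. By minimality, $B(f,\dots,f^{(i-1)})\not\equiv0$ for some $f\in\mathcal L$. Let $E_f$ be the set of roots of this polynomial in $\mathbb F$. It has at most $tH$ elements.

Suppose that $g\ne f$ has the same derivatives as $f$ at some $x\notin E_f$. Then $g-f$ vanishes at $x$ to an order $k$ with $t<k\le H<q$. So $g^{(j)}-f^{(j)}$ vanishes to order exactly $k-j$ for each $j\le t$. In the difference $\Psi(g,g',\dots)-\Psi(f,f',\dots)$, the term $(g^{(i)}-f^{(i)})B(f,\dots)$ has order $k-i$, and the remainder has higher order. This is impossible, since the difference is zero.

Now remove $f$ from $\mathcal L$ and repeat. ∎

**Lemma 3.6.** *We can declare an $o(1)$ fraction of the incidences exceptional so that the following holds. If $(A,u)$ and $(A',u)$ are non-exceptional and lie at the same vertex, then $A$ and $A'$ agree on the affine space through $u$ spanned by their common directions.*

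*Proof.* Consider a nonempty set $\Theta$ of at most $3r$ directions, and an affine space $W$ spanned by them. Fix an origin in $W$, and let $\theta=\max\Theta$.

Take each patch of $\mathcal A$ whose directions include $\Theta$ and whose flat contains $W$. Restrict its entries with $a_\theta=0$ to $W$. Regard the result as a polynomial in the $\theta$-coordinate, whose values are tuples of polynomials in the other coordinates. Apply Lemma 3.5 to the set of polynomials obtained. For $u\in W$, declare $(A,u)$ exceptional if the $\theta$-coordinate of $u$ lies in the set assigned to the polynomial of $A$. Over all $\Theta$ and $W$, this marks at most a $2^{3r}tH/q=o(1)$ fraction of the incidences.

We prove agreement by induction on a set $\Theta$ of common directions. The empty set is the hypothesis. Suppose that the labels agree on the space through $u$ spanned by $\Theta\setminus\{\theta\}$. By (1), the two univariate polynomials have the same derivatives of orders $0,\dots,t$ at the $\theta$-coordinate of $u$. They are equal by Lemma 3.5. Using (1) again, the full labels agree on the space spanned by $\Theta$. ∎

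### 3.4 Pruning a Dependency

We now delete incidences. Those not yet deleted are called *live*.

> **Procedure** `Prune`
>
> First delete every $(A,u)$ that is exceptional, lies at an honest vertex, has $\kappa_A(u)=0$, or shares its vertex with another patch of $\mathcal A$ of the same type. Then apply the following rules until they delete nothing.
>
> **(R1)** Fix a vertex, two of the three block positions, and blocks for those positions. Consider the live incidences at this vertex whose types have those two blocks. If their remaining blocks cover fewer than $0.9M$ directions, delete them.
>
> **(R2)** Fix two patches $A,A'$ and a line in a common direction. If there are between $1$ and $H$ points of the line where both are live with the same label, delete the incidences of $A$ at those points.
>
> **(R3)** If more than a tenth of a fiber of a patch has been deleted, delete the whole fiber.

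**Lemma 3.7.** *Some incidence survives.*

*Proof.* Let $L=|\mathcal A|q^{3r}$ be the number of incidences. We first bound the deletions not caused by (R3).

*The initial step.* By Lemma 3.6, at most one incidence of each type at a given vertex is non-exceptional. So the incidences that share their vertex and type with another number at most twice the exceptional ones. A dishonest patch has honest labels on at most an $H/q$ fraction of its flat. The initial step thus deletes at most $(10^{-4}+o(1))L$ incidences.

*Rule (R1).* Consider a vertex with a live incidence after the initial step. It is dishonest, so its component in (2) is zero. That component is a combination of the $\beta_I$, and the type of the live incidence has a nonzero coefficient. Hence more than $w$ types occur at this vertex among the original incidences. There are therefore at most $L/w$ such vertices. At each of them, (R1) deletes at most
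$$\frac{3T}{\binom{M-2r}{r}}\binom{0.9M}{r}\le3\cdot0.95^r\,T\le10^{-4}w$$
incidences in total. So (R1) deletes at most $10^{-4}L$ incidences.

*Rule (R2).* Fix $A$ and a line. Any $A'$ that triggers the rule agrees with $A$ on the whole line, by Lemma 3.6. Two such patches of the same type would share every vertex on the line, and the initial step would have deleted those incidences. So there are at most $T$ choices of $A'$, and each triggers the rule once. The total is at most $(3rTH/q)L=o(L)$.

It follows that some patch loses fewer than $(q^r/10)^3$ points to causes other than (R3). We finish with the polynomial argument for line percolation [BBLN18]. Identify the flat of this patch with $[q^r]^3\subset\mathbb R^3$. Some nonzero real polynomial with individual degrees at most $q^r/10$ vanishes on those lost points. By induction, it vanishes on every fiber deleted by (R3). It cannot vanish on the entire grid, so some point survives. ∎

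From now on we consider only patches with a live incidence. Let $\Omega_A$ be the set of live points of $A$, and let $\mathcal V$ be the set of vertices with a live incidence. By (R3), $\Omega_A$ has density at least $0.9$ in each fiber that it meets. It therefore has density at least $0.81$ in each slice that it meets, and at least $0.729$ in $F_A$.

A direction is *present* at a vertex $\nu$ if it belongs to a patch that is live at $\nu$. Two directions are *adjacent* at $\nu$ if they belong to one such patch. By (R1), every present direction has at least $0.9M$ neighbors. In particular, the present directions span $\mathbb F^m$.

### 3.5 Derivatives on the Pruned Structure

Call $f:\mathcal V\to\mathbb F$ *regular* if, for each patch $A$, there is a polynomial $f^A$ on $F_A$, of total degree at most $H$ in each block, with
$$f^A(u)=f(u,A(u))\qquad\text{for all }u\in\Omega_A.$$
This polynomial is unique, because $\Omega_A$ is dense.

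Suppose that $A$ and $A'$ are live at $\nu=(u,z)$ and share a direction $\theta$. By (R2), $f^A$ and $f^{A'}$ agree at more than $H$ points of the line through $u$ in that direction, and hence on the whole line. So $\partial_\theta f(\nu):=\partial_\theta f^A(u)$ is well defined for each present $\theta$.

Call a regular function $f$ *differentiable* if there are regular functions $\mathsf D_1f,\dots,\mathsf D_mf$ such that
$$\partial_\theta f(\nu)=\sum_i(v_\theta)_i\,\mathsf D_if(\nu)$$
for every $\nu$ and every $\theta$ present at $\nu$. These functions are unique. By density, for each direction $\theta$ of a patch $A$ we have the polynomial identity
$$\partial_\theta f^A=\sum_i(v_\theta)_i\,(\mathsf D_if)^A. \tag{3}$$

**Lemma 3.8.** *If $f$ is differentiable, then so is each $\mathsf D_if$, and $\mathsf D_j\mathsf D_if=\mathsf D_i\mathsf D_jf$.*

*Proof.* We first define the second derivatives at each vertex. We then show that they are polynomial on slices, and finally on patches.

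**Step 1: Vertices.** Fix $\nu$. For each present $\theta$, let $R_\theta=(\partial_\theta\mathsf D_if(\nu))_{i\le m}$. If $\theta$ and $\theta'$ belong to a patch $A$ that is live at $\nu$, then (3) gives
$$\langle R_\theta,v_{\theta'}\rangle=\partial_\theta\partial_{\theta'}f^A(u)=\langle R_{\theta'},v_\theta\rangle .$$
Consequently, for any matrix $Y$:

$(\ast)$ If $R_\theta=Yv_\theta$ for $m$ neighbors $\theta$ of $\theta'$, then $R_{\theta'}=Y^{\mathsf T}v_{\theta'}$.

Choose $m$ directions that have $2m$ common neighbors, and define $Y$ by $R_\theta=Yv_\theta$ on these $m$ directions. By $(\ast)$, each of the $2m$ neighbors satisfies $R_\theta=Y^{\mathsf T}v_\theta$. Each of them is non-adjacent to at most $0.1M$ directions, so at least $0.8M$ directions are adjacent to at least $m$ of them. These directions satisfy $R_\theta=Yv_\theta$.

Every present direction has at least $0.7M\ge m$ neighbors in this last set, and so satisfies $R_\theta=Y^{\mathsf T}v_\theta$. Thus $Y=Y(\nu)$ is symmetric, and $R_\theta=Y(\nu)v_\theta$ for all present $\theta$.

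Fix $i$, write $g=\mathsf D_if$, and let $y(\nu)$ be the $i$-th row of $Y(\nu)$. Then $\partial_\theta g(\nu)=\langle v_\theta,y(\nu)\rangle$. It remains to show that the entries of $y$ are regular. Fix a patch $A$, and write $y(u)$ for $y(u,A(u))$ whenever this vertex lies in $\mathcal V$.

**Step 2: Slices.** Let $\Pi$ be a slice of $A$ that meets $\Omega_A$. Call $A'$ a *user* of $\Pi$ if it has the two blocks of $\Pi$ in the same positions, agrees with $A$ on $\Pi$, and is live somewhere on $\Pi$.

For a direction $\theta$ in the remaining block of a user $A'$, put $p_\theta=(\partial_\theta g^{A'})|_\Pi$. We have $p_\theta(u)=\langle v_\theta,y(u)\rangle$ on $\Omega_{A'}\cap\Pi$. Any two users are both live on at least a $0.62$ fraction of $\Pi$, so $p_\theta$ does not depend on the user.

For $u\in\Omega_A\cap\Pi$, let $N_u$ be the union of the remaining blocks of the users that are live at $u$. Rule (R1) and Lemma 3.6 give $|N_u|\ge0.9M$. Some set $N$ equals $N_u$ on at least a $0.81\cdot2^{-M}$ fraction of $\Pi$.

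Choose $m$ directions in $N$, and define a vector of polynomials $\tilde y$ by requiring $\langle v_\theta,\tilde y\rangle=p_\theta$ for those directions. Wherever $N_u=N$, we have $\tilde y(u)=y(u)$, and hence $\langle v_\theta,\tilde y(u)\rangle=p_\theta(u)$ for all $\theta\in N$. Since $H/q=o(1)$, these equalities hold identically on $\Pi$.

For any $u\in\Omega_A\cap\Pi$, the set $N\cap N_u$ has at least $m$ elements, so $y(u)=\tilde y(u)$. Thus $y$ agrees on $\Omega_A\cap\Pi$ with polynomials of degree at most $H$ in each block.

**Step 3: Patches.** We glue the slices by the transitivity argument used in low-degree and tensor tests [RS97, Vid15]. Let $X_1,X_2,X_3\subseteq\mathbb F^r$ be the projections of $\Omega_A$. If the common fiber of two slices meets $\Omega_A$, then their polynomials agree on a $0.9$ fraction of it, and hence on all of it.

Fix $x_1\in X_1$ and $x_2\in X_2$. For at least a $0.8$ fraction of the values $x_3$, both fibers $(x_1,\cdot,x_3)$ and $(\cdot,x_2,x_3)$ meet $\Omega_A$. For such $x_3$, the polynomials of the slices at $x_1$ and at $x_2$ both agree with that of the slice at $x_3$ at the point $(x_1,x_2,x_3)$. So the first two polynomials agree on the entire fiber $(x_1,x_2,\cdot)$.

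We obtain a function on $X_1\times X_2\times\mathbb F^r$ that agrees with $y$ on $\Omega_A$ and has degree at most $H$ in each block when the other two are fixed. Such a function lies in the tensor product of the three corresponding function spaces. It is therefore the restriction of a polynomial of degree at most $H$ in each block. ∎

### 3.6 Putting Everything Together: Proof of Proposition 3.4

Let $p(u,z)=z_0$. By (1) and legality, each coordinate of $p$ is differentiable, with derivatives given by $\nabla z$. Lemma 3.8 then defines $\mathsf D^\sigma p$ for every multi-index $\sigma\in\mathbb N^m$.

**A polynomial at each vertex.** Write $\mathsf D_{[\theta]}=\sum_i(v_\theta)_i\mathsf D_i$. If $\theta$ is present at $\nu$, then (3) gives $\mathsf D_{[\theta]}^{H+1}f(\nu)=0$ for every differentiable $f$. Expanding $\mathsf D^\sigma$ in a basis of present directions shows that $\mathsf D^\sigma p=0$ when $|\sigma|>mH$. Since $mH<q$, we may define, for $\nu=(u,z)$,
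$$P_\nu(x)=\sum_{|\sigma|\le mH}\mathsf D^\sigma p(\nu)\,\frac{(x-u)^\sigma}{\sigma!}.$$

Let $A$ be live at $\nu$. By (3), the $\sigma$-th partial derivative of $P_\nu$ and the polynomial $(\mathsf D^\sigma p)^A$ have the same derivatives of all orders at $u$ along $F_A$. Both have degree less than $q$, so they coincide on $F_A$. Hence all vertices where $A$ is live give the same polynomial $P_\nu$.

Fix one such polynomial $P$, and let $\mathcal V'=\{\nu\in\mathcal V:P_\nu=P\}$. If a patch is live at a vertex of $\mathcal V'$, then all its live incidences lie at vertices of $\mathcal V'$.

**The polynomial solves $\mathcal E$.** We claim that no nonzero polynomial of degree less than $q/2$ vanishes at all the points underlying $\mathcal V'$. The argument is the one used for the joints problem [GK10, KSS10]. Take such a polynomial $Q$ of least degree. By density, it vanishes on the flat of every patch that is live in $\mathcal V'$. The present directions span $\mathbb F^m$, so all partial derivatives of $Q$ vanish at the same points. By minimality they are zero. Thus $Q$ is a nonzero constant, which is a contradiction.

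For $\Phi$ in $\mathcal E$, the polynomial $\Phi(u,P(u),\nabla P(u))$ has degree at most $mh+3mH<q/2$. It vanishes at these points because the labels are legal. So $P$ solves $\mathcal E$. If $\varphi$ is unsatisfiable, this contradicts Lemma 3.2. Otherwise $P=P^*$.

**The labels are honest.** We show by induction on $|a|$ that $z_a=\partial^aP^*(u)$ for all $(u,z)\in\mathcal V'$. This holds for $a=0$. By density, the inductive hypothesis holds identically on every patch that is live in $\mathcal V'$.

If $a_\theta>0$ for some present $\theta$, apply (1) in a live patch that contains $\theta$. Otherwise, choose $\theta_0$ with $a_{\theta_0}>0$ and write $v_{\theta_0}=\sum_\theta x_\theta v_\theta$ over present directions. Legality gives
$$z_a=\sum_\theta x_\theta\, z_{a-e_{\theta_0}+e_\theta},$$
and the first case applies to every term on the right.

So the vertices of $\mathcal V'$ are honest. But `Prune` deleted every incidence at an honest vertex. This contradiction proves Proposition 3.4. ∎

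## 4 Lower Bounds for List-Decodable Mean Estimation

Fix $C$ and $\varepsilon$. We apply Theorem 3.1 with $\varepsilon/4$ and with $\rho$ sufficiently large in terms of $C$, to a formula with at most one satisfying assignment. Set
$$\delta^2=24C^2s/\ell\le24C^2/\rho .$$

### 4.1 From Vectors to Samples

Let $G_\delta$ be the density of $N(\delta,1)$. Let $\pi_0$ be the convex combination of $\min(G_\delta,2G_0)$ and $2G_0$ that integrates to $1$, and put $\pi_1=2G_0-\pi_0$. Both are probability densities, and their average is $G_0$.

> **Algorithm** `Sample`
>
> 1. Choose a uniformly random $\mathbb F_2$-linear functional $y$.
> 2. Independently for each $i\in[n]$, draw $x_i$ from $\pi_{y(\mathbf c_i)}$.

Let $X$ be the law of $x$. Suppose that $\varphi$ is satisfiable, and let $D_{\rm off}$ be the law of $(x_i)_{i\notin S}$ conditioned on $y|_U=0$. Define
$$D=G_\delta^{\otimes S}\otimes D_{\rm off},\qquad \mu=\delta\,\mathbf 1_S .$$
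By Part 3 of Theorem 3.1, any $K$ of the bits outside $S$ remain independent and uniform under this conditioning. So $D$ is a $K$-wise independent Gaussian with mean $\mu$.

**Lemma 4.1.** *There is a set $\mathcal B\subset\mathbb R^S$ with $G_\delta^{\otimes S}(\mathcal B)\le e^{-10Cs}$ such that $X\ge(2e)^{-s}D$ on $\{x:x_S\notin\mathcal B\}$.*

*Proof.* The event $y|_U=0$ gives $X\ge2^{-s}\,\pi_0^{\otimes S}\otimes D_{\rm off}$. Write $x_i=\delta+g_i$ and $\xi_i=(\delta g_i-1/2)_+$. For $\delta\le1/2$,
$$\frac{\pi_0(x_i)}{G_\delta(x_i)}\ge\min\big(1,\,2e^{-\delta g_i-\delta^2/2}\big)\ge e^{-\xi_i}.$$
The domination therefore holds with $\mathcal B=\{\sum_{i\in S}\xi_i>s\}$.

Under $G_\delta^{\otimes S}$, the $g_i$ are independent standard Gaussians. For $\tau=1/(2\delta^2)$ we have
$$\mathbb E[e^{\tau\xi_i}]\le1+e^{\tau^2\delta^2/2-\tau/2}=1+e^{-1/(8\delta^2)}.$$
Since $\ell=24C^2s/\delta^2$, Markov's inequality gives
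$$G_\delta^{\otimes S}(\mathcal B)\le\exp\Big(-\frac{s}{\delta^2}\Big(\frac12-24C^2e^{-1/(8\delta^2)}\Big)\Big).$$
This is at most $e^{-10Cs}$ when $\rho$ is large. ∎

### 4.2 From Candidates to Satisfiability

For a candidate $\hat\mu$, let $\hat S=\{i:\hat\mu_i>\delta/2\}$. We *accept* $\hat\mu$ if $|\hat S|\le2\ell$ and the vectors indexed by $\hat S$ are linearly dependent.

**Lemma 4.2.** *If $\varphi$ is unsatisfiable, no candidate is accepted. If it is satisfiable, every candidate with $\|\hat\mu-\mu\|_2^2\le3C^2s$ is accepted.*

*Proof.* The first claim follows from $2\ell\le K$. For the second, each index in $\hat S\triangle S$ contributes at least $\delta^2/4$ to the squared error. So $|\hat S\triangle S|\le12C^2s/\delta^2=\ell/2$. Hence $|\hat S|\le2\ell$, and $\hat S$ indexes at least $\ell/2>s$ vectors in $U$. ∎

### 4.3 Putting Everything Together

In both proofs, we run the supposed estimator on samples from $X$ and stop it at its time bound. We declare $\varphi$ satisfiable if some candidate is accepted. By Lemma 4.2, this never errs on unsatisfiable formulas.

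*Proof of Theorem 1.2.* Take $s=\lceil\lambda^{1/(1+\varepsilon/4)}\rceil$ and $\alpha=8^{-s}$, so that $\log(1/\alpha)\le3s$. With $c$ from Theorem 3.1, we have $K\ge\exp(\log^{c/2}(1/\alpha))$.

Since $\log_2n\le s^{\varepsilon/2}$, we have $n^{\log^{1-\varepsilon}(1/\alpha)}=2^{o(s)}$. The estimator therefore uses at most $e^{4Cs}$ steps and samples.

Suppose that $\varphi$ is satisfiable. By Lemma 4.1, the measure $X-\alpha D\,\mathbf 1_{\{x_S\notin\mathcal B\}}$ is nonnegative. Let $E$ be its normalization. Then $X$ is within total variation distance $e^{-10Cs}$ of $\alpha D+(1-\alpha)E$. So the estimator succeeds on our samples with probability at least $2/3-e^{-6Cs}$, and on success Lemma 4.2 gives an accepted candidate.

Two repetitions decide $\varphi$ in time $2^{O(s)}=2^{o(\lambda)}$, which contradicts Fact 2.1. ∎

*Proof of Theorem 1.3.* Take $s=\lfloor\log_8(1/\alpha)\rfloor$ and $k=\lfloor3Cs\rfloor$. For small $\alpha$, we have $\log(1/\alpha)\le3s$ and $k\le K$. We will remove $\mathcal B$ from the inliers without changing their first $k$ moments. Expectations below are taken under $G_\delta^{\otimes S}$.

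We claim that there is $\psi:\mathbb R^S\to[0,2]$ that vanishes on $\mathcal B$ and satisfies $\mathbb E[\psi p]=\mathbb E[p]$ for every polynomial $p$ of degree at most $k$. The moment vectors of the $[0,2]$-valued functions that vanish on $\mathcal B$ form a compact convex set. By separation, it suffices to show that $\mathbb E[p]\le2\,\mathbb E[p_+\mathbf 1_{\mathcal B^c}]$ for every such $p$.

Gaussian hypercontractivity gives $\|p\|_4\le3^{k/2}\|p\|_2$, so Hölder's inequality gives $\|p\|_2\le3^k\|p\|_1$. By Cauchy–Schwarz,
$$\mathbb E[|p|\mathbf 1_{\mathcal B}]\le3^ke^{-5Cs}\|p\|_1\le\|p\|_1/2 .$$
Therefore
$$2\,\mathbb E[p_+\mathbf 1_{\mathcal B^c}]=\mathbb E[p]+\|p\|_1-2\,\mathbb E[p_+\mathbf 1_{\mathcal B}]\ge\mathbb E[p],$$
which proves the claim.

The distribution $D'=(\psi\,G_\delta^{\otimes S})\otimes D_{\rm off}$ matches all moments of $N(\mu,I)$ up to degree $k$. By Lemma 4.1,
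$$X\ge\tfrac12(2e)^{-s}D'\ge\alpha D'.$$
So when $\varphi$ is satisfiable, $X$ is exactly a valid instance, and some candidate is accepted with probability at least $2/3$.

The total running time is $2^{O(\lambda s^{-3\varepsilon/4})}$. For sufficiently small fixed $\alpha$, this contradicts Fact 2.1. ∎
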